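\documentclass[a4paper,12pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Johnson--Lindenstrauss Dimension Is Optimal for Large Sets in Every
Uniformly Convex or Uniformly Smooth Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By the Johnson--Lindenstrauss (JL) lemma, one Euclidean space of dimension
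$\mathcal{O}(\eps^{-2}\log n)$ contains every $n$-point Euclidean set with relative
error $\eps$. Chiclana and Iwen showed that, for large $n$, replacing the target by
another fixed normed space saves at most a factor of order $\log(1/\eps)$. We remove
this factor in two settings. First, let $Z$ be any uniformly convex or uniformly smooth
Banach space, and let $\log n\ge C_Z\,\eps^{-2}\log^3(1/\eps)$. We prove that a subspace
of $Z$ containing all $n$-point Euclidean sets with error $\eps$ has dimension
$\Omega_Z(\eps^{-2}\log n)$. The embeddings may be nonlinear and may depend on the set,
and the bound survives perturbations of the norm by a factor $1+\eta_Z$ that does not
depend on $\eps$. Second, for \emph{every} norm and $n\ge\eps^{-3}$, we prove the same
bound for online embeddings, and hence for all data-oblivious ones, linear or not.
\end{abstract}

\section{Introduction}\label{sec:intro}

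Let $X$ be a finite subset of a Euclidean space and let $Y=(\R^k,\|\cdot\|)$ be a normed
space. A map $f\colon X\to Y$ is an \emph{$\eps$-embedding} if
\begin{equation}\label{eq:emb}
(1-\eps)\|x-y\|_2\le\|f(x)-f(y)\|\le(1+\eps)\|x-y\|_2\qquad\forall\,x,y\in X.
\end{equation}
We call $Y$ \emph{$(n,\eps)$-universal} if every Euclidean set of at most $n$ points has
an $\eps$-embedding into $Y$. Thus the norm is fixed first, and the map may depend on the
set in any way. The Johnson--Lindenstrauss (JL) lemma \cite{JL} says that $\ell_2^k$ is
$(n,\eps)$-universal for some $k=\mathcal{O}(\eps^{-2}\log n)$. Larsen and Nelson
\cite{LN} proved that no Euclidean space of smaller order of dimension will do, for
instance when $n\ge\eps^{-3}$.

Non-Euclidean targets are common in applications, and one would like to know whether
they allow a smaller dimension. In their work on fast embeddings of $\ell_2$ into
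$\ell_p$, Chiclana and Iwen \cite{CI} proved that every $(n,\eps)$-universal space has
dimension
\begin{equation}\label{eq:CI}
k=\Omega\Big(\frac{\log(\eps^2n)}{\eps^2\log(1/\eps)}\Big).
\end{equation}
They point out that the sharp Euclidean argument relies on inner products in the target,
and they leave the gap of $\log(1/\eps)$ open. Our main result closes it, for large sets,
in all uniformly convex and all uniformly smooth spaces.

\begin{theorem}\label{thm:main}
Let $Z$ be a real Banach space that is uniformly convex or uniformly smooth. There are
constants $c,C,\eta>0$, depending only on $Z$, with the following property. Let
$\eps\in(0,1/2]$ and
\begin{equation}\label{eq:large}
\log n\ge C\eps^{-2}\log^3(1/\eps).
\end{equation}
If a finite-dimensional space $Y$ is $(n,\eps)$-universal and is within Banach--Mazur
distance $1+\eta$ of a subspace of $Z$, then
\[
\dim Y\ge c\,\eps^{-2}\log n .
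\]
\end{theorem}

The theorem applies to all subspaces of $L_p$ and of the Schatten class $S_p$ for
$1<p<\infty$. Since $\eta$ does not depend on $\eps$, it asks for no regularity of the
norm at the accuracy of the embedding. Already for $Z=\ell_2$ it covers every norm,
polyhedral or not, within a small absolute factor of the Euclidean one. The hard sets
lie in dimension $\mathcal{O}(\eps^{-2}\log n)$. Dvoretzky's theorem \cite{Dv} and the JL
lemma give a matching upper bound.

\begin{corollary}\label{cor:main}
Let $Z$ be infinite-dimensional and uniformly convex or uniformly smooth. For
$\eps\in(0,1/2]$ and $n$ satisfying \eqref{eq:large}, the least dimension of an
$(n,\eps)$-universal subspace of $Z$ is $\Theta_Z(\eps^{-2}\log n)$.
\end{corollary}

Our second result holds for every norm and restricts the map instead. An \emph{online
algorithm} receives points $x_1,x_2,\dots\in\R^d$ and outputs $v_1,v_2,\dots\in Y$, where
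$v_t$ is an arbitrary function of $x_1,\dots,x_t$ and of a random seed.

\begin{theorem}\label{thm:online}
There are absolute constants $c,C>0$ with the following property. Let $\eps\in(0,1/2]$,
$n\ge\eps^{-3}$ and $d\ge C\eps^{-2}\log n$, and let $Y$ be any $k$-dimensional normed
space. Suppose that, on each fixed sequence of at most $n$ points of $\R^d$, an online
algorithm produces an $\eps$-embedding into $Y$ with probability at least $2/3$. Then
$k\ge c\,\eps^{-2}\log n$.
\end{theorem}

A random map $\R^d\to Y$ drawn independently of the data is an online algorithm. Hence,
in this range, no data-oblivious construction improves the order of the JL dimension,
even if it is nonlinear and uses a specially designed norm. This includes the target
$\ell_1$, which Theorem~\ref{thm:main} does not cover. We do not decide whether the
logarithm in \eqref{eq:CI} can be removed when both the norm and the map are
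unrestricted.

\subsection{Related Work}

For Euclidean targets, Alon \cite{Alon} proved a lower bound that loses a factor
$\log(1/\eps)$. The loss was removed by Larsen and Nelson \cite{LN} with an encoding
argument, and the range of parameters was extended by Alon and Klartag \cite{AK}. Jain
\cite{Jain} recently proved the matching upper bound for all $n$, $d$ and $\eps$. Sharp
lower bounds for random \emph{linear} maps into Euclidean space are due to Jayram and
Woodruff \cite{JW} and to Kane, Meka and Nelson \cite{KMN}.

For general targets, the closest result known to us is \eqref{eq:CI}. Its proof encodes
the sets of Larsen and Nelson by rounding each image point to an $\eps$-net of the unit
ball of $Y$. This costs about $k\log(1/\eps)$ bits per point, which is where the
logarithm enters. Johnson and Naor \cite{JN} study the different problem of reducing the
dimension of subsets of a non-Euclidean space; see also the survey \cite{Naor}. Online
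metric embeddings were studied by Indyk, Magen, Sidiropoulos and Zouzias \cite{IMSZ}.

\subsection{Our Contribution}

An image point, read to accuracy $\eps$, can hold $k\log(1/\eps)$ bits. The difficulty is
to show that the norm cannot make use of most of them. To do so we replace the counting
argument by a first-order analysis on a new family of sets. These consist of fine nets
of many random subspaces of $\R^d$, together with many random points that we call
\emph{anchors}. Here $d\asymp\eps^{-2}\log n$, and the subspaces have dimension slightly
larger than $\sqrt d$. Assuming $k\le d/4$, the proof of Theorem~\ref{thm:main} has three
steps.

First, we pass to one embedded subspace and one embedded anchor that are exactly
independent, and whose mutual distances are wrong with probability only $n^{-1/10}$.
Such a small probability allows us to shift the anchor by a large multiple of $\eps Qy$,
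where $y$ is a random point of the subspace and $Q$ is a projection of large rank. The
embedded anchor must then be measurably closer to the image of $y$ than to that of $-y$.

Second, we move from $-y$ to $y$ inside the subspace and integrate by parts. The change
in distance is controlled by $AQ$, where $A$ is a random $k\times d$ matrix of
conditional correlations. A single image point says little about a typical direction of
a subspace of this dimension, and this lets us bound $A$ however the embedding was
chosen.

Third, we choose the range of $Q$ inside the kernel of the linear part of the embedding,
which has rank at most $k$. The remaining term is small if the derivative of the
embedding is nearly constant, as uniform convexity ensures, or if the gradient of the
norm is nearly constant, as uniform smoothness ensures.

We borrow several tools: the conditioning argument known as the pinning lemma
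\cite{Mon,RT}, the Gaussian rotation of Maurey and Pisier \cite{Pi86}, Talagrand's
transportation inequality \cite{Tal}, and Pisier's $K$-convexity theorem \cite{Pi82}.
Lemma~\ref{lem:linear} is a Gaussian version of the classical principle that almost
extremal Lipschitz maps into uniformly convex spaces are almost affine; see
\cite{BJLPS}. Theorem~\ref{thm:online} is elementary. It repeats the construction of
\cite{LN,CI} at $\log(1/\eps)$ nested scales, so that the cost of rounding is paid only
once.

\subsection{Organization of the Paper}

Section~\ref{sec:prelim} collects standard facts and fixes the parameters.
Section~\ref{sec:tech} carries out the first two steps above. We prove
Theorem~\ref{thm:main} in Section~\ref{sec:main} and Theorem~\ref{thm:online} in
Section~\ref{sec:online}.

\section{Preliminaries}\label{sec:prelim}

From now on $|\cdot|$ is the Euclidean norm, logarithms are natural, and
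$\gamma_d=\mathcal{N}(0,I_d/d)$. We write $\ip{\cdot}{\cdot}$ both for the inner product
and for the duality between $Y^*$ and $Y$. Fix a Borel map $\phi\colon Y\to Y^*$ with
$\|\phi(v)\|_{Y^*}\le1$ and $\ip{\phi(v)}{v}=\|v\|$. It equals the gradient of the norm
almost everywhere.

In a $k$-dimensional normed space, a $t$-separated subset of a ball of radius $r$ has at
most $(1+2r/t)^k$ points. There are $n$ points in Euclidean dimension
$\mathcal{O}(\log n)$ with all distances in $[1,2]$, and a $\frac12$-embedding of them
forces $13^k\ge n$. Both theorems therefore hold when $\eps$ exceeds a constant, and we
may assume that $\eps$ is small.

We use the standard properties of mutual information $I(\cdot\,;\cdot)$ and differential
entropy \cite{CT}. In particular, if $X_1,\dots,X_N$ are independent, then
\begin{equation}\label{eq:superadd}
\textstyle\sum_i I(X_i;\G)\le I(X_1,\dots,X_N;\G)
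\end{equation}
for every random variable $\G$. We enlarge the probability space whenever new random
variables are needed. The next statement is Talagrand's inequality applied conditionally
on $\G$.

\begin{theorem}[Talagrand \cite{Tal}]\label{thm:tal}
If $X\sim\gamma_d$, there is $g\sim\gamma_d$, independent of $\G$, such that
$\E|X-g|^2\le 2I(X;\G)/d$.
\end{theorem}

Let $\Pi_j$ be the projection onto the Hermite polynomials of degree $j$ for $\gamma_d$.
Thus $\Pi_1h(x)=d\,\E[h(g)\ip{g}{x}]$ with $g\sim\gamma_d$. If $g,g'\sim\gamma_d$ are
$\rho$-correlated, Mehler's formula gives $\E[h(g)\mid g']=\sum_j\rho^j\Pi_jh(g')$.

\begin{theorem}[Pisier \cite{Pi82}]\label{thm:pisier}
If $Z$ has type larger than $1$, there is $K=K(Z)\ge1$ such that $\Pi_j$ has norm at most
$K^j$ on $L_2(\gamma_d;Z)$ for all $d$ and $j$.
\end{theorem}

This Gaussian form follows from the form for Walsh functions by the central limit
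theorem. Uniformly convex and uniformly smooth spaces have type larger than $1$. We also
use that $L_2(Z)$ is uniformly convex when $Z$ is, and that the duals of the subspaces of
a uniformly smooth $Z$ are uniformly convex. In both cases the modulus depends only on
$Z$ \cite{LT}. Put
\[
\kappa=\frac1{400K}.
\]

\begin{lemma}\label{lem:mart}
If $Z$ is uniformly convex, there is $r=r(Z)$ such that every $Z$-valued martingale
$M_0,\dots,M_r$ with $\|M_r\|_{L_2(Z)}\le3K$ satisfies
$\|M_{l+1}-M_l\|_{L_2(Z)}\le\kappa$ for some $l<r$.
\end{lemma}

\begin{proof}
All norms are in $L_2(Z)$. Jensen's inequality gives $\|M_l\|\le\|M_{l+1}\|\le3K$ and
$\|M_l\|\le\|\frac12(M_l+M_{l+1})\|$. If $\|M_{l+1}-M_l\|>\kappa$, then
$\|M_{l+1}\|>\kappa/2$, and uniform convexity gives
$\|M_l\|\le(1-\delta)\|M_{l+1}\|$ with $\delta=\delta(Z)>0$. Each such step increases the
norm by at least $\kappa\delta/2$, so any $r>6K/(\kappa\delta)$ works.
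\end{proof}

\paragraph{Standing assumptions.}
In Sections~\ref{sec:tech} and~\ref{sec:main}, $Y=(\R^k,\|\cdot\|)$ is as in
Theorem~\ref{thm:main}. We identify $\R^k$ with a subspace of $Z$ so that
\begin{equation}\label{eq:norms}
\|v\|_Z\le\|v\|\le(1+\eta)\|v\|_Z .
\end{equation}
For random vectors and random functionals, $\|\cdot\|_{L_2}$ always refers to
$\|\cdot\|_Z$ and to its dual norm on $\R^k$.

Take $r$ from Lemma~\ref{lem:mart} in the convex case and $r=1$ in the smooth case. We
then take $R\ge8$ large and $\eta\le1$ small, then $\eps_0$ small, and finally $C$ large,
all in terms of $Z$. We assume $\eps\le\eps_0$ and set
\begin{equation}\label{eq:param}
\theta=100R\eps,\quad
d=\Big\lfloor\frac{\log n}{180\,\theta^2}\Big\rfloor,\quad
H=rd\log\frac1\eps,\quad
m=\Big\lceil\frac{6\sqrt H}{\kappa}\Big\rceil,\quad
\nu=\frac{\eps^2}{\sqrt m}.
\end{equation}
Thus $m\asymp_Z\eps^{-1}\sqrt{\log n\log(1/\eps)}$. If we write
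$\log n=t\eps^{-2}\log^3(1/\eps)$, where $t\ge C$, then
$m\log(m/\eps)=\mathcal{O}_Z(t^{-1/2}\log t)\cdot\log n$. Hence, for $C$ large,
\begin{equation}\label{eq:sizes}
\eps^{-2}\le m\le\frac{\eps^2d}4,\qquad
\Big(\frac{3R}{\nu}\Big)^m\le n^{1/20},\qquad
d\log\frac{9R}{\nu}\le n^{1/20}.
\end{equation}
We \emph{assume that $k\le d/4$} and derive a contradiction. This proves
Theorem~\ref{thm:main}.

\section{Technical Ingredients}\label{sec:tech}

A \emph{Gaussian matrix} will be a $d\times m$ matrix with independent columns of law
$\gamma_d$. A $d\times m$ matrix is \emph{regular} if its singular values lie in
$[1-\eps,1+\eps]$. Since $m\le\eps^2d/4$, a Gaussian matrix is regular with probability
at least $1-2e^{-\eps^2d/8}\ge1-2e^{-m/2}$ \cite{DS}.

\subsection{An independent subspace and anchor}

Call $F\colon\R^m\to Y$ \emph{admissible} if it is smooth and $(1+6\eps)$-Lipschitz,
$\sup\|F\|\le4R$, $\|F(0)\|\le3\eps$, and
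\begin{equation}\label{eq:long}
\|F(Ru)-F(-Ru)\|\ge2R(1-6\eps)\qquad\forall\,u\in\mathbb{S}^{m-1}.
\end{equation}
For a $d\times m$ matrix $\Gamma$, $z\in\R^d$ and $w\in Y$, call $(\Gamma,F,z,w)$
\emph{faulty} if $\Gamma$ is regular, $|z|\le2$, and the following condition fails:
\begin{equation}\label{eq:accurate}
\Big|\,\|F(a)-w\|-|\Gamma a-Rz|\,\Big|\le3R\eps\qquad\text{for all }|a|\le2 .
\end{equation}
One should think of $F(a)$ as the image of $\Gamma a$, and of $w$ as the image of the
anchor $Rz$. The next result is the only place in Sections~\ref{sec:tech}
and~\ref{sec:main} where universality is used.

\begin{proposition}\label{prop:indep}
There are a random pair $(\Gamma,F)$ and a bounded Borel map $W\colon\R^d\to Y$ such that
$\Gamma$ is a Gaussian matrix, $F$ takes values in a finite set of admissible maps, and,
for $z\sim\gamma_d$ independent of $(\Gamma,F)$,
\[
\PP\{(\Gamma,F,z,W(z))\text{ is faulty}\}\le n^{-1/10}.
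\]
\end{proposition}

\begin{proof}
\emph{Step 1: a finite family of maps.}
Let $\mathcal{N}$ be a maximal $\nu$-separated subset of the ball of radius $R$ in
$\R^m$, and let $\mathcal{W}$ be one of the ball of radius $4R$ in $Y$, both containing
$0$. By \eqref{eq:sizes}, $|\mathcal{N}|$ and $\log|\mathcal{W}|$ are at most
$n^{1/20}$. Consider the maps $G\colon\mathcal{N}\to\mathcal{W}$ with $G(0)=0$ and
\begin{equation}\label{eq:G}
\big|\,\|G(a)-G(a')\|-|a-a'|\,\big|\le3\eps|a-a'|+2\nu
\qquad\forall\,a,a'\in\mathcal{N}.
\end{equation}
Extend $G$ to $\R^m$ by projecting onto the ball of radius $R$ and then rounding to a
nearest point of $\mathcal{N}$. The extension satisfies
$\|G(a)-G(a')\|\le(1+3\eps)|a-a'|+6\nu$. Let $\sigma=\eps/\sqrt m$, let
$h\sim\mathcal{N}(0,I_m)$, and put $F(a)=\E\, G(a+\sigma h)$. Then
\begin{equation}\label{eq:FG}
\|F(a)-G(a)\|\le(1+3\eps)\eps+6\nu\le3\eps .
\end{equation}
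For a unit vector $u$, let $h'=h-2\ip{h}{u}u$. Differentiating the Gaussian kernel gives
\[
F'(a)u=\frac1{2\sigma}\,\E\big[\big(G(a+\sigma h)-G(a+\sigma h')\big)\ip{h}{u}\big],
\]
so $\|F'(a)u\|\le1+3\eps+3\nu/\sigma=1+6\eps$. By \eqref{eq:G} and \eqref{eq:FG}, the
left side of \eqref{eq:long} is at least $2R(1-3\eps)-4\nu-6\eps$. Thus $F$ is
admissible. The family $\mathcal{F}$ of all maps obtained in this way has
$\log|\mathcal{F}|\le n^{1/10}$.

\emph{Step 2: the point set.}
Let $N=\lfloor n^{9/10}\rfloor$. Take independent Gaussian matrices
$\Gamma_1,\dots,\Gamma_N$ and vectors $z_1,\dots,z_N\sim\gamma_d$. The set
\[
X=\Gamma_1\mathcal{N}\cup\dots\cup\Gamma_N\mathcal{N}\cup\{Rz_1,\dots,Rz_N\}
\]
has at most $n$ points, so it has an $\eps$-embedding $f$ with $f(0)=0$. If $\Gamma_i$ is
regular, rounding $f\circ\Gamma_i$ to $\mathcal{W}$ gives a map satisfying
\eqref{eq:G}, and hence some $F_i\in\mathcal{F}$. In particular
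$\mathcal{F}\ne\emptyset$, and for the other $i$ we choose $F_i\in\mathcal{F}$
arbitrarily. If $|z_j|\le2$, round $f(Rz_j)$ to $w_j\in\mathcal{W}$, and otherwise put
$w_j=0$. For regular $\Gamma_i$ and $|z_j|\le2$, the error in \eqref{eq:accurate} is at
most
\[
3\eps+4\nu+(3+2R)\eps\le3R\eps ,
\]
where the three terms come from \eqref{eq:FG}, from rounding, and from \eqref{eq:emb}.
So there is a choice of all $F_i\in\mathcal{F}$ and $w_j\in\mathcal{W}$ for which no
$(\Gamma_i,F_i,z_j,w_j)$ is faulty. We take the first such choice in a fixed
enumeration, which is measurable. After applying independent uniform permutations to the
indices $i$ and $j$, we may assume that the joint law is invariant under both kinds of
permutation.

\emph{Step 3: decoupling.}
Write $U_i=(\Gamma_i,F_i)$ and $L=\lceil n^{2/5}\rceil$. By the chain rule,
$\sum_{l\le L}I(w_1;U_l\mid z_1,U_1,\dots,U_{l-1})\le\log|\mathcal{W}|$. Hence for some
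$l\le L$, with $\mathcal{C}=(U_1,\dots,U_{l-1})$,
\[
I(w_1;U_l\mid \mathcal{C},z_1)\le n^{-3/10}.
\]
The matrices $\Gamma_l,\dots,\Gamma_N$ are independent of
$\Gamma_1,\dots,\Gamma_{l-1}$, so their joint mutual information with $\mathcal{C}$ is at
most $L\log|\mathcal{F}|$. The same bound holds for
$I(z_1,\dots,z_N;\mathcal{C},U_l)$. By \eqref{eq:superadd} and permutation invariance,
\[
I(\Gamma_l;\mathcal{C})\le\frac{Ln^{1/10}}{N-L},\qquad
I(z_1;\mathcal{C},U_l)\le\frac{Ln^{1/10}}{N}.
\]

Let $P$ be the law of $(\mathcal{C},\Gamma_l,F_l,z_1,w_1)$. Define a second law $P'$ as
follows. Draw $\mathcal{C}$, $\Gamma$ and $z$ independently from their marginals. Then,
independently, draw $F$ from the conditional law of $F_l$ given
$(\mathcal{C},\Gamma_l=\Gamma)$, and $w$ from that of $w_1$ given
$(\mathcal{C},z_1=z)$. The relative entropy of $P$ with respect to $P'$ is the sum of the
three mutual informations just bounded, so it is at most $2n^{-3/10}$. A faulty quadruple
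has $P$-probability zero. By Pinsker's inequality it has $P'$-probability at most
$n^{-1/10}$. Finally, write $w$ as a Borel function of $\mathcal{C}$, $z$ and an
independent seed, and fix values of $\mathcal{C}$ and of the seed for which this bound
still holds.
\end{proof}

We fix $(\Gamma,F)$ and $W$ as in Proposition~\ref{prop:indep}.

\subsection{Conditional correlation matrices}

For a random linear map $A\colon\R^d\to Y$, put $\ell(A)=\|Ag\|_{L_2}$, where
$g\sim\gamma_d$ is independent of everything else. If $Q$ is a random orthogonal
projection, then $Qg$ and $g-Qg$ are independent and centered given $(A,Q)$. Jensen's
inequality therefore gives
\begin{equation}\label{eq:contract}
\ell(AQ)\le\ell(A).
\end{equation}
For a random linear map $B\colon\R^m\to Y$ and a random variable $\G$, define
\[
A[B\mid\G]=\frac dm\,\E\big[B\Gamma^T\mid\G\big].
\]
No independence between $B$, $\Gamma$ and $\G$ is assumed.

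\begin{lemma}\label{lem:corr}
Suppose that $I(\Gamma;\G)\le H$. Let $u$ be uniform on $\mathbb{S}^{m-1}$ and
independent of everything else.
\begin{enumerate}
\item[(i)] If $Q$ is a $\G$-measurable orthogonal projection of rank at least $3d/4$,
then $\E|Q\Gamma u|^2\ge1/2$.
\item[(ii)] If $\|Bx\|_Z\le4|x|$ for all $x$ almost surely, then
$\ell(A[B\mid\G])\le K\|Bu\|_{L_2}+\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
The images under $\Gamma$ of an orthonormal basis are independent. Applying
\eqref{eq:superadd} and averaging over the basis gives $I(\Gamma u;\G\mid u)\le H/m$.
The vector $\Gamma u$ has law $\gamma_d$ and is independent of $u$, so
$I(\Gamma u;\G)\le H/m$. By Theorem~\ref{thm:tal},
\[
\Gamma u=g'+e,\qquad g'\sim\gamma_d\text{ independent of }\G,\qquad
\E|e|^2\le\frac{2H}{dm}\le\kappa^2 .
\]
Thus $(\E|Q\Gamma u|^2)^{1/2}\ge\sqrt{3/4}-\kappa$, which proves (i).

Since $\E\,uu^T=I_m/m$, for an independent $g\sim\gamma_d$ we have
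\[
A[B\mid\G]\,g=d\,\E\big[Bu\,\ip{g'}{g}\mid\G,g\big]
+d\,\E\big[Bu\,\ip{e}{g}\mid\G,g\big].
\]
For fixed $\G$, the first term is $\Pi_1h(g)$, where $h(g')=\E[Bu\mid\G,g']$. By
Theorem~\ref{thm:pisier} its $L_2$ norm is at most $K\|Bu\|_{L_2}$. For the second term,
let $\chi$ be any functional in the dual unit ball of $\|\cdot\|_Z$. As $u$ is
independent of $(B,\G)$,
\[
\E\big[\ip{\chi}{Bu}^2\mid\G\big]=\frac1m\,\E\big[|B^T\chi|^2\mid\G\big]\le\frac{16}m .
\]
Apply the Cauchy--Schwarz inequality for fixed $(\G,g)$ and take the supremum over
$\chi$. The squared $Z$-norm of the second term is at most
$\frac{16d^2}m\E[\ip{e}{g}^2\mid\G,g]$. Its expectation is therefore at most
\[
\frac{16d^2}{m}\cdot\frac{\E|e|^2}{d}\le\frac{32H}{m^2}\le\kappa^2 .\qedhere
\]
\end{proof}

\subsection{Shifting the anchor}\label{sec:shift}

Call $(\G,Q)$ a \emph{test} if $I(\Gamma;\G)\le H-d\log(1/\eps)$ and $Q$ is a
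$\G$-measurable orthogonal projection on $\R^d$ of rank at least $3d/4$. Given a test,
draw the following variables independently of each other and of $(\Gamma,F,\G)$:
\begin{itemize}
\item $a,b\sim\gamma_m$ and $\xi,\xi'\sim\mathcal{N}(0,I_d/(2d))$;
\item $\zeta$, uniform in the ball of radius $\eps$ of $Y$;
\item $\lambda$, with density $\frac12\cos t$ on $[-\pi/2,\pi/2]$.
\end{itemize}
Define the shifted anchor and the resulting gap in distances by
\begin{align*}
z&=\xi+\xi'+\theta Q\Gamma b,\\
\Delta&=\E\big[\,\|F(-b)+\zeta-W(z)\|-\|F(b)+\zeta-W(z)\|\,\big].
\end{align*}
Let $E$ be the event that $\Gamma$ is regular, $|b|\le2$, $\frac12\le|z|\le2$, and
\eqref{eq:accurate} holds with $w=W(z)$.

\begin{lemma}\label{lem:lower}
For every test, $\PP(E^c)\le\eps^4$ and $\Delta\ge\theta/10$.
\end{lemma}

\begin{proof}
Put $y=\Gamma b$. If $\Gamma$ is regular and $|b|\le2$, then $|y|\le3$. Given
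$(\Gamma,F,\G,b)$, the density of $z$ with respect to $\gamma_d$ has second moment
$\exp(d\theta^2|Qy|^2)$, which is at most $n^{1/20}$ when $|y|\le3$. By
Proposition~\ref{prop:indep} and the Cauchy--Schwarz inequality,
\[
\PP\{|y|\le3\text{ and }(\Gamma,F,z,W(z))\text{ is faulty}\}\le n^{-1/40}.
\]
By Gaussian concentration, the first three conditions in $E$ fail with probability
$e^{-\Omega(m)}$. Since $m\ge\eps^{-2}$, we obtain $\PP(E^c)\le\eps^4$.

On $E$, the quantity averaged in $\Delta$ is at least $|y+Rz|-|y-Rz|-7R\eps$. Moreover,
\[
|y+Rz|-|y-Rz|=\frac{4R}{|y+Rz|+|y-Rz|}\,\big(\theta|Qy|^2+\ip{y}{\xi+\xi'}\big),
\]
and on $E$ the fraction lies in $[2/5,4]$. Outside $E$ the quantity is at least $-4|b|$,
because $F$ is $2$-Lipschitz. We have $\E|Qy|^2\ge1/2$ by Lemma~\ref{lem:corr}(i). Also
$\E|y|^4\le9$ and $\E|\ip{y}{\xi+\xi'}|\le d^{-1/2}$. Bounding the expectations over
$E^c$ by the Cauchy--Schwarz inequality, we get
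\[
\Delta\ge\frac\theta5-\frac4{\sqrt d}-7R\eps-7\eps^2\ge\frac\theta{10}.\qedhere
\]
\end{proof}

To bound $\Delta$ from above, we join $-b$ to $b$ by the path
\[
a_t=a\cos t+b\sin t,\qquad \dot a_t=-a\sin t+b\cos t,\qquad |t|\le\pi/2 .
\]
For each $t$, the position $a_t$ and the velocity $\dot a_t$ are independent with law
$\gamma_m$. For a bounded Borel map $\psi\colon Y\times\R^d\to Y^*$, put
\[
\mathcal{J}(\psi)=\int_{-\pi/2}^{\pi/2}
\E\,\big\langle\psi(F(a_t)+\zeta,z),\,F'(a_t)\dot a_t\big\rangle\,dt .
\]
The function $v\mapsto\E_\zeta\|v+\zeta\|$ is continuously differentiable, with gradient
$\E_\zeta\phi(v+\zeta)$. Consequently,
\begin{equation}\label{eq:ftc}
\Delta=-\mathcal{J}(\psi_*),\qquad\text{where }\psi_*(v,z)=\phi(v-W(z)).
\end{equation}
Finally, define
\[
p=F(a_\lambda)+\zeta,\qquad q=\xi'+\theta Q\Gamma b,\qquad \G^+=(\G,p,q).
\]

\begin{lemma}\label{lem:upper}
For every test, $I(\Gamma;\G^+)\le I(\Gamma;\G)+d\log(1/\eps)\le H$. Moreover, for every
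bounded Borel $\psi$,
\[
|\mathcal{J}(\psi)|\le3\theta\,\|\psi(p,z)\|_{L_2}\;
\ell\big(A[F'(a_\lambda)\mid\G^+]\,Q\big).
\]
\end{lemma}

\begin{proof}
The pair $(p,q)$ is observed through the independent additive noise $(\zeta,\xi')$.
Hence $I(\Gamma;p,q\mid\G)$ is at most the differential entropy of $(p,q)$ minus that of
$(\zeta,\xi')$. Since $\|p\|\le5R$ and $\E|q|^2\le\frac12+\theta^2$, this difference is
at most
\[
k\log\frac{5R}\eps+\frac d2\log(1+2\theta^2)\le d\log\frac1\eps .
\]

For the second claim, fix $t$ and condition on $(\Gamma,F,\G,a_t,\zeta,\xi')$. Since
$b=a_t\sin t+\dot a_t\cos t$, we can write
$z=z_0+\xi+\theta\cos t\;Q\Gamma\dot a_t$ with $z_0$ fixed. The map
\[
S(x)=\E_\xi\,\psi(F(a_t)+\zeta,\,z_0+\xi+x)
\]
is smooth, and its derivative in a direction $x'$ is
$2d\,\E_\xi[\psi(F(a_t)+\zeta,z_0+\xi+x)\ip{\xi}{x'}]$. Gaussian integration by parts in
each coordinate of $\dot a_t\sim\gamma_m$ now yields
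\begin{align*}
\E\big\langle\psi(F(a_t)+\zeta,z),F'(a_t)\dot a_t\big\rangle
&=\frac{2d\theta\cos t}m\sum_{i=1}^m
\E\Big[\big\langle\psi(F(a_t)+\zeta,z),F'(a_t)e_i\big\rangle\ip{\xi}{Q\Gamma e_i}\Big]\\
&=\frac{2d\theta\cos t}m\,
\E\big\langle\psi(F(a_t)+\zeta,z),F'(a_t)\Gamma^TQ\xi\big\rangle .
\end{align*}
Integrating over $t$ gives
\[
\mathcal{J}(\psi)=4\theta\,
\E\Big\langle\psi(p,z),\,\frac dm F'(a_\lambda)\Gamma^TQ\xi\Big\rangle .
\]
Both $\psi(p,z)=\psi(p,q+\xi)$ and $Q\xi$ are functions of $(\G^+,\xi)$, and $\xi$ is
independent of $(\G^+,F'(a_\lambda),\Gamma)$. We may therefore replace
$\frac dmF'(a_\lambda)\Gamma^T$ by $A[F'(a_\lambda)\mid\G^+]$. Since
$\sqrt2\,\xi\sim\gamma_d$ and $4/\sqrt2<3$, the Cauchy--Schwarz inequality finishes the
proof.
\end{proof}

\section{Proof of the Main Result}\label{sec:main}

In each of the two cases we construct a test with $\Delta<\theta/10$. This contradicts
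Lemma~\ref{lem:lower}.

\subsection{Uniformly convex targets}

We first show that the derivative of an admissible map is nearly constant on average.

\begin{lemma}\label{lem:linear}
Let $Z$ be uniformly convex, and let $R$, $\eta$ and $\eps_0$ be chosen suitably. If $F$
is admissible, $a,b\sim\gamma_m$ are independent, and $T=\E F'(a)$, then
$\|(F'(a)-T)b\|_{L_2}\le\kappa$.
\end{lemma}

\begin{proof}
For a unit vector $u$, let $\chi_u=\phi(F(Ru)-F(-Ru))$ and
$c_u=\frac12\ip{\chi_u}{F(Ru)+F(-Ru)}$. For $x\in\R^m$ we have
$|Ru-x|\le R-\ip ux+|x|^2/(2R)$. By \eqref{eq:long} and the Lipschitz bound,
\[
\ip{\chi_u}{F(x)}\ge c_u+R(1-6\eps)-(1+6\eps)\Big(R-\ip ux+\frac{|x|^2}{2R}\Big).
\]
Comparing with $-Ru$ gives the corresponding upper bound. Hence
\begin{equation}\label{eq:functional}
\big|\ip{\chi_u}{F(x)}-c_u-\ip ux\big|\le\omega\,(1+|x|^2),
\qquad\omega=15R\eps+\frac1R .
\end{equation}

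Let $\tau\in(0,1)$, let $t$ be uniform on $[0,\tau]$ and independent of $(a,b)$, and put
\[
u=b/|b|,\qquad X_1=F'(a_t)\dot a_t,\qquad X_2=F(\dot a_t)-F(0).
\]
Both $X_1$ and $X_2$ have $L_2$ norm at most $1+6\eps$. By \eqref{eq:functional},
\begin{align*}
\E\ip{\chi_u}{X_1}&=\frac1\tau\,\E\ip{\chi_u}{F(a_\tau)-F(a)}
\ge\frac{\sin\tau}\tau\,\E|b|-\frac{4\omega}\tau,\\
\E\ip{\chi_u}{X_2}&\ge\E\ip{u}{\dot a_t}-3\omega=\frac{\sin\tau}\tau\,\E|b|-3\omega .
\end{align*}
Since $\E\big||b|-1\big|\le\sqrt{2/m}\le2\eps$, it follows from \eqref{eq:norms} that
\[
\|X_1+X_2\|_{L_2}\ge\frac1{1+\eta}
\Big(2(1-2\eps)\frac{\sin\tau}\tau-\frac{7\omega}\tau\Big).
\]
Choose $\tau$ and $\eta$ small, then $R$ large, and then $\eps_0$ small. The right side
is then as close to $2$ as we wish, and uniform convexity of $L_2(Z)$ gives
$\|X_1-X_2\|_{L_2}\le\kappa/2$. The pair $(a_t,\dot a_t)$ has the law of $(a,b)$, so
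\[
\|F'(a)b-(F(b)-F(0))\|_{L_2}\le\kappa/2 .
\]
Averaging over $a$ gives the same bound with $Tb$ in place of $F'(a)b$. The triangle
inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} for uniformly convex $Z$]
Let $T=\int F'\,d\gamma_m$, which is now a random linear map. We define tests
$(\G_l,Q_l)$ for $0\le l<r$ by recursion, starting from a constant $\G_0$. Given $\G_l$,
put $A_l=A[T\mid\G_l]$ and let $Q_l$ be the orthogonal projection onto $\ker A_l$. Its
rank is at least $d-k\ge3d/4$. Run the construction of Section~\ref{sec:shift} with fresh
variables and put $\G_{l+1}=\G_l^+$. By Lemma~\ref{lem:upper},
$I(\Gamma;\G_l)\le ld\log(1/\eps)$, so these are indeed tests. We also put
$A_r=A[T\mid\G_r]$.

For an independent $g\sim\gamma_d$, the sequence $A_0g,\dots,A_rg$ is a martingale. By
Lemma~\ref{lem:corr}(ii), its $L_2$ norm is at most $2K+\kappa\le3K$.
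Lemma~\ref{lem:mart} gives $l<r$ with $\ell(A_{l+1}-A_l)\le\kappa$. We use the test
$(\G_l,Q_l)$. Since $A_lQ_l=0$,
\[
A[F'(a_\lambda)\mid\G_{l+1}]\,Q_l
=(A_{l+1}-A_l)\,Q_l+A[F'(a_\lambda)-T\mid\G_{l+1}]\,Q_l .
\]
The vector $a_\lambda$ has law $\gamma_m$ and is independent of $F$. Thus
Lemma~\ref{lem:linear} gives $\|(F'(a_\lambda)-T)u\|_{L_2}\le\kappa$ for an independent
uniform unit vector $u$. By \eqref{eq:contract} and Lemma~\ref{lem:corr}(ii),
\[
\ell\big(A[F'(a_\lambda)\mid\G_{l+1}]\,Q_l\big)\le\kappa+K\kappa+\kappa\le3K\kappa .
\]
Finally, $\|\psi_*(p,z)\|_{L_2}\le1+\eta\le2$. By \eqref{eq:ftc} and
Lemma~\ref{lem:upper}, $\Delta\le18K\kappa\theta<\theta/10$.
\end{proof}

\subsection{Uniformly smooth targets}

Here the derivative of $F$ may vary a great deal. Instead we use that the anchor is far
away, so that the gradient of the norm is nearly constant along the path.

\begin{proof}[Proof of Theorem~\ref{thm:main} for uniformly smooth $Z$]
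Let $u=b/|b|$ and $V=F(u)-F(-u)$. Then $\|V\|\le4$, and $\E V=0$ by symmetry. Let $Q$ be
the orthogonal projection onto the kernel of the deterministic $k\times d$ matrix
$\E[V(\Gamma u)^T]$. With a constant $\G$, this is a test. Write
\[
\psi_*=\psi_0+\psi_1,\qquad\text{where }\psi_0(v,z)=\phi(-W(z)).
\]

\emph{The term $\psi_1$.}
On the event $E\cap\{|a_\lambda|\le2\}$ we have $\|p\|\le3$, and \eqref{eq:accurate} at
the origin gives $\|W(z)\|\ge R/4$. Both $\phi(p-W(z))$ and $\phi(-W(z))$ then take a
value at least
\[
\|W(z)\|-6\ge(1-24/R)\,\|W(z)\|_Z
\]
at $-W(z)$. Both have norm at most $1+\eta$ in the dual of $(\R^k,\|\cdot\|_Z)$, which is
uniformly convex. For $R$ large and $\eta$ small, they are therefore within distance
$\kappa$ in that dual. The event fails with probability at most $2\eps^4$, so
$\|\psi_1(p,z)\|_{L_2}\le2\kappa$. Lemma~\ref{lem:upper}, \eqref{eq:contract} and
Lemma~\ref{lem:corr}(ii) give
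\begin{equation}\label{eq:psi1}
|\mathcal{J}(\psi_1)|\le3\theta\cdot2\kappa\cdot3K<\theta/20 .
\end{equation}

\emph{The term $\psi_0$.}
This functional does not depend on the position along the path, so
$\mathcal{J}(\psi_0)=\E\ip{\phi(-W(z))}{F(b)-F(-b)}$. Put $t=|b|$. Replacing
$F(b)-F(-b)$ by $V$ changes the expectation by at most $4\,\E|t-1|\le8\eps$. Hence
\[
|\mathcal{J}(\psi_0)|\le8\eps+2\,\E\,\big\|\E[V\mid z,t]\big\|_Z .
\]
Let $x=Q\Gamma u$, an isotropic Gaussian vector in the range of $Q$, and let
$h(x)=\E[V\mid x]$. We have $\Pi_0h=0$, and $\Pi_1h=0$ by the choice of $Q$. The pair
$(V,x)$ is independent of $(t,\xi,\xi')$, and $z=\xi+\xi'+\theta tx$. Given $t$, the
vector $\tilde z=Qz/\sqrt{1+\theta^2t^2}$ has the law of $x$ and is $\rho$-correlated
with it, where $0\le\rho\le\theta t$. The component $z-Qz$ is independent of
$(V,x,\tilde z)$. If $K\rho\le1/2$, then Mehler's formula and Theorem~\ref{thm:pisier}
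give, for fixed $t$,
\[
\big\|\E[V\mid z,t]\big\|_{L_2}
=\Big\|\sum_{j\ge2}\rho^j\,\Pi_jh(\tilde z)\Big\|_{L_2}
\le4\sum_{j\ge2}(K\rho)^j\le8K^2\rho^2 .
\]
If $K\rho>1/2$, the left side is at most $4\le16K^2\rho^2$. Since $\E t^2=1$, we conclude
that
\begin{equation}\label{eq:psi0}
|\mathcal{J}(\psi_0)|\le8\eps+32K^2\theta^2\le\theta/20
\end{equation}
when $\eps_0$ is small. By \eqref{eq:ftc}, \eqref{eq:psi1} and \eqref{eq:psi0},
$\Delta<\theta/10$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Theorem~\ref{thm:main} gives the lower bound. By the JL lemma, $\ell_2^k$ is
$(n,\eps/3)$-universal for some $k=\mathcal{O}(\eps^{-2}\log n)$. By Dvoretzky's theorem,
$Z$ has a subspace within distance $1+\eps/3$ of $\ell_2^k$, and that subspace is
$(n,\eps)$-universal.
\end{proof}

\begin{remark}
Condition \eqref{eq:large} balances two requirements. Lemma~\ref{lem:corr} needs
subspaces of dimension $m\gtrsim\sqrt{d\log(1/\eps)}$, while a fine net of such a
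subspace must fit inside a set of $n$ points. We do not claim that \eqref{eq:large} is
the weakest possible condition.
\end{remark}

\section{Optimality of Online Embeddings into General Norms}\label{sec:online}

In this section $Y$ is an arbitrary $k$-dimensional normed space, and the parameters
\eqref{eq:param} are no longer in use. We build sequences in which the image of the last
point determines one sparse vector at each of $T$ scales. The accuracy needed to read
this image is only $4^{-T}\eps$.

\begin{proof}[Proof of Theorem~\ref{thm:online}]
By Section~\ref{sec:prelim}, we may assume that $\eps$ is below a small absolute
constant. Put
\[
\delta=3\eps,\qquad s=\lfloor(100\delta)^{-2}\rfloor,\qquad
T=\lceil\log(1/\eps)\rceil,\qquad M=\Big\lfloor\frac{n-1}{2T}\Big\rfloor .
\]
Since $n\ge\eps^{-3}$, we have $M/s\ge n^{1/4}$. For $C$ large, a normalized Gaussian map
$\R^M\to\R^d$ is an $\eps$-embedding of any fixed $n$ points with probability at least
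$5/6$. Composing with it, we obtain an online algorithm on $\R^M$ that produces a
$\delta$-embedding with probability at least $1/2$.

For an $s$-element set $S\subseteq\{1,\dots,M\}$, let $y_S=s^{-1/2}\sum_{j\in S}e_j$.
Given a tuple $\mathbf{S}=(S_0,\dots,S_{T-1})$ of such sets, put
\[
p_l=\sum_{i<l}4^{-i}y_{S_i}\qquad(0\le l\le T).
\]
For $l=0,\dots,T-1$ in turn, present the $2M$ points $p_l\pm4^{-l}e_j$ in a fixed order.
Then present $p_T$. This sequence has at most $n$ points. Fix a seed for which the
algorithm succeeds on at least half of all tuples, and let $v(\mathbf{S})$ be the image
of $p_T$.

Suppose that $\mathbf{S}$ and $\mathbf{S}'$ are successful and first differ at index $l$.
The two sequences agree up to and including the points $p_l\pm4^{-l}e_j$, so these points
have the same images in both runs. Put $w=4^l(p_T-p_l)$, define $w'$ in the same way for
$\mathbf{S}'$, and pick $j\in S_l\setminus S_l'$. Then $|w|,|w'|\le4/3$, while
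$w_j\ge s^{-1/2}$ and $w_j'\le\frac13s^{-1/2}$. Therefore
\[
\big(|w+e_j|^2-|w'+e_j|^2\big)-\big(|w-e_j|^2-|w'-e_j|^2\big)
=4(w_j-w_j')\ge\tfrac83s^{-1/2}.
\]
All four distances are at most $7/3$. Hence, for one choice of sign, $|w\pm e_j|$ and
$|w'\pm e_j|$ differ by at least $\frac27s^{-1/2}\ge28\delta$. Comparing
$v(\mathbf{S})$ and $v(\mathbf{S}')$ with the common image of the corresponding point
gives
\[
\|v(\mathbf{S})-v(\mathbf{S}')\|\ge4^{-l}\big(28\delta-\tfrac{14}3\delta\big)
\ge4^{-T}\delta .
\]

The first point presented, and hence its image, does not depend on $\mathbf{S}$. For
every successful tuple, $v(\mathbf{S})$ lies within distance $3$ of that image. The
volume bound now gives
\[
\frac12\,n^{sT/4}\le\frac12\binom Ms^{T}
\le\Big(1+\frac{6\cdot4^T}\delta\Big)^k\le e^{4Tk}.
\]
Taking logarithms and dividing by $T$, we obtain
$k=\Omega(s\log n)=\Omega(\eps^{-2}\log n)$.
\end{proof}

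\end{document}
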